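# Least squares with reusable seeds: the price of an unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of the mean of a random field in an $n$-dimensional space from $L$ point evaluations. If every evaluation uses a fresh random seed, as in hybrid least squares, the noise contributes a worst-case squared error of order $\frac nL\sum_j\lambda_j$, where $\lambda_j$ are the Karhunen–Loève eigenvalues. We ask how much of this error can be removed by rerunning seeds at several points, when the covariance must be learned from the same budget. For Gaussian fields on an atomless probability space and $n\lesssim L\le n^{2-\delta}$, we show that the minimax noise term is
$$\frac1L\Big(\sum_{j\le n}\sqrt{\lambda_j}\Big)^2+\frac nL\,D\Big(\frac Ln\log n\Big),$$
up to constant factors in front and in the argument of $D$. Here $D$ is Shannon's distortion-rate function of the field. The result holds for every approximation space and every eigenvalue sequence. The upper bound is attained by an algorithm that knows nothing about the covariance, and the lower bound applies to all adaptive algorithms. The logarithm is a gain, obtained by screening many seeds cheaply and evaluating only a few of them in full.

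## 1. Introduction

A stochastic simulator takes a parameter $x$ and a seed, and returns a value $g(x,Z)$ whose random input $Z$ is determined by the seed. Pricing, calibration and uncertainty quantification often require the mean $f(x)=\mathbb E[g(x,Z)]$ over a whole parameter domain. When the output has a large variance, most of the cost of building a surrogate for $f$ goes into averaging out noise.

Adcock, Hientzsch, Narayan and Xu [1] proposed *hybrid least squares* for this task. Their method selects sample points by Christoffel sampling and then allocates independent evaluations to them according to the pointwise variance. They show that a small pilot sample suffices to estimate this variance. They also use entire realizations $g(\cdot,Z_i)$ as basis functions, which is effective when the covariance of $g$ has nearly low rank.

The last construction presupposes that a seed can be rerun at any point, but the allocation step does not use this ability. Rerunning seeds correlates the noise, and correlated noise can be cancelled. However, a covariance is much more expensive to learn than a variance. This raises the question that we answer here: *how small can the noise term be made when seeds are reusable, the covariance is unknown, and every evaluation is counted?*

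### 1.1. Problem setup

Let $\mu$ be a probability measure on $\Omega\subset\mathbb R^d$. Let $V_n\subset L^2_\mu$ have an orthonormal basis $v_1,\dots,v_n$, where $n\ge2$, and put $\Phi_n=\sum_jv_j^2$. We consider Gaussian random fields
$$g(x,Z)=f(x)+\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j(Z)\,\phi_j(x).\tag{1.1}$$
Here $f\in L^2_\mu$ is arbitrary, the $\phi_j$ are orthonormal, the $\xi_j$ are independent standard normal variables, and $\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable with $\lambda_1>0$. We write
$$\mathrm{OPT}=\min_{v\in V_n}\|f-v\|^2,\qquad \tau_k=\sum_{j\ge k}\lambda_j,\qquad \mathcal N_n=\sum_{j\le n}\sqrt{\lambda_j},$$
and $\sigma^2(x)=\mathrm{Var}[g(x,Z)]$. The guarantee for independent evaluations, which does not require Gaussianity, is as follows.

**Theorem 1.1** ([1, Theorem 5.1]). *Suppose that $\sigma>0$ is known. With $m\gtrsim n\log n$ sample points and $L$ independent evaluations, there is an event $\mathcal A$ of probability at least $1-n^{-2}$ such that hybrid least squares satisfies*
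$$\mathbb E\big[\|\widehat f-f\|^2\mid\mathcal A\big]\lesssim \mathrm{OPT}+\frac nL\Big[\frac1m\|\sigma\|^2+\Big(1-\frac1m\Big)\big\|\sigma\sqrt{\Phi_n/n}\big\|_{L^1_\mu}^2\Big].$$

The noise term is at most $n\tau_1/L$, with equality when $\sigma^2$ is proportional to $\Phi_n$. With fresh seeds, this worst case cannot be improved (Remark 5.4).

We allow more general algorithms. There is an i.i.d. sequence $Z_1,Z_2,\dots$ of hidden inputs, whose indices we call *seeds*. An *evaluation* specifies a pair $(x,i)$ and returns $g(x,Z_i)$. An algorithm makes at most $L$ evaluations, chosen adaptively and possibly at random, and returns $\widehat f\in L^2_\mu$.

Let $\mathcal G(\lambda)$ be the class of Gaussian fields whose $j$th eigenvalue is at most $\lambda_j$ for every $j$. For a fixed approximation factor $A\ge1$, the *minimax noise term* is
$$\mathcal E_L=\inf_{\text{algorithms}}\ \sup_{g\in\mathcal G(\lambda)}\Big\{\mathbb E\|\widehat f-f\|^2-A\cdot\mathrm{OPT}\Big\}.\tag{1.2}$$
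Thus we control the eigenvalues, as in the random subspace analysis of [1, Section 6], but assume nothing about the eigenfunctions.

One line of earlier work exploits shared seeds through known smoothness. It includes Heinrich's multilevel Monte Carlo method for parametric integration [15] and mean estimation for functional data [4]; see also multilevel least squares [13]. There, spaces that approximate the realizations well are known in advance. Adaption can help in parametric integration even for classes defined by mixed norms [16].

A second line works with the covariance itself. Multilevel best linear unbiased estimators [18, 7] optimize the groups of models that share an input, given their covariance. The cost of learning such relations has been studied for a fixed collection of models [23], and reduced bases have been used to build control variates [3]. Simply using common random numbers at all points need not improve prediction [5]. To our knowledge, none of these works determines (1.2).

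### 1.2. Contributions

The answer involves the distortion-rate function
$$D(R)=\min\Big\{\sum_j\lambda_je^{-2r_j}:\ r_j\ge0,\ \sum_jr_j\le R\Big\}.\tag{1.3}$$

- We give an algorithm that needs only $\mu$, $V_n$ and $L$ (Theorem 5.1). For $Cn\le L\le n^{2-\delta}$ and large $n$, its noise term is at most a constant times
$$\frac{\mathcal N_n^2}{L}+\frac nL\,D\Big(c\,\delta\,\frac Ln\log n\Big).$$
- We prove a lower bound of the same form, with an absolute constant in place of $c\delta$ (Theorem 5.2). It holds for every atomless $\mu$, every $V_n$, every $\lambda$ and every $A$.
- We identify the budget at which ignorance of the covariance stops mattering. For $\lambda_j=j^{-2\alpha}$ with $\alpha>1$, the factor $n$ in Theorem 1.1 can be removed if and only if $L\gtrsim n^{2\alpha/(2\alpha-1)}/\log n$ (Corollary 6.1).

### 1.3. Organization

Section 2 explains the two terms in the answer. Section 3 reduces the problem to estimating the mean of a random vector, and Section 4 constructs the estimator. Section 5 contains the algorithm and the error bounds, and Section 6 treats two families of spectra. The longer proofs are collected in the appendices.

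### 1.4. Notation

We write $\|\cdot\|$ for the $L^2_\mu$ norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The $j$th column of a matrix $B$ is $B_j$. We put $[k]=\{1,\dots,k\}$ and $\log_+=\max(\log,0)$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute.

## 2. Two perspectives on reusing seeds

The first perspective is that of multilevel methods. If a space containing the leading $k$ modes is known, their contribution to one realization can be estimated from about $k$ evaluations. These modes can therefore be averaged over many seeds at low cost. Balancing the effort over $k$ produces the term $\mathcal N_n^2/L$. Learning such a space by observing realizations costs about $n$ evaluations per dimension. This approach therefore stops at $p\asymp L/n$ modes and leaves an error of order $\tau_{p+1}/p$.

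The second perspective is that of source coding. We can afford only about $p$ complete realizations, but we may choose them. If each is picked from its own group of $M$ candidates, the possible averages form a codebook of size $M^p$. Choosing the average closest to the mean amounts to quantizing the noise with $p\log M$ nats. The candidates can be compared on a small fraction of the points, so $M$ can be a power of $n$. This produces the term $D(p\log n)/p$.

We need two facts about $D$. The first is the reverse water-filling formula [6, Section 10.3]. The minimum in (1.3) is attained at the finitely supported sequence $r_j=\frac12\log_+(\lambda_j/\eta)$, where $\eta>0$ satisfies
$$R=\frac12\sum_j\log_+\frac{\lambda_j}\eta,\qquad\text{and then}\qquad D(R)=\sum_j\min(\lambda_j,\eta).\tag{2.1}$$
These $r_j$ are nonincreasing, so $r_j\le R/k$ for $j>k$. This gives the second fact:
$$\tau_{k+1}\le e^{2R/k}D(R),\qquad k\ge1.\tag{2.2}$$

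## 3. Reduction to a random vector

As in [1], we first fix the sample points and then estimate $f$ on them. We use the following result of Dolbeault and Cohen [10]. A greedy construction is given in [9, Section 4].

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. For every finite measure $\mu$ and every $N$-dimensional space $U\subset L^2_\mu$, one can draw at most $C_0N$ random points $x_i$ and weights $\omega_i>0$ such that*
$$\|u\|^2\le\sum_i\omega_iu(x_i)^2\quad\text{for all }u\in U\text{, almost surely},$$
$$\mathbb E\sum_i\omega_ih(x_i)^2\le C_0\|h\|^2\quad\text{for all }h\in L^2_\mu.$$

Let $T$ be the associated weighted least-squares operator onto $U$. It is linear, fixes $U$, and satisfies $\|Th\|^2\le\sum_i\omega_ih(x_i)^2$. Applying this to the component of $h$ orthogonal to $U$ gives
$$\mathbb E\|h-Th\|^2\le(1+C_0)\operatorname{dist}(h,U)^2.\tag{3.1}$$

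Apply Lemma 3.1 to $V_n$ to obtain $m\le C_0n$ points. Given the points and weights, each seed defines a Gaussian vector
$$Y=\big(\sqrt{\omega_i}\,g(x_i,Z)\big)_{i\in[m]}=\theta+B\xi,$$
where $\theta_i=\sqrt{\omega_i}f(x_i)$ and $B_{ij}=\sqrt{\omega_i\lambda_j}\,\phi_j(x_i)$. Reading one entry of $Y$ costs one evaluation, and
$$\mathbb E|B_j|^2\le C_0\lambda_j.\tag{3.2}$$

Given an estimate $\widehat\theta$, define
$$\widehat f=\arg\min_{v\in V_n}\sum_{i\in[m]}\big(\sqrt{\omega_i}\,v(x_i)-\widehat\theta_i\big)^2.\tag{3.3}$$
Then $\|\widehat f-Tf\|\le|\widehat\theta-\theta|$ by Lemma 3.1, and hence
$$\mathbb E\|\widehat f-f\|^2\lesssim\mathrm{OPT}+\mathbb E|\widehat\theta-\theta|^2.\tag{3.4}$$

It remains to estimate $\theta$. By a *pilot vector* we mean $(Y-Y')/\sqrt2$, computed in full from two fresh seeds. It has law $N(0,BB^\top)$ and costs $2m$ evaluations.

## 4. Estimating the mean vector

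Fix $p=2^J\le n$. We split $\theta$ into a leading part and a remainder, and treat them by the two ideas of Section 2.

### 4.1. Multilevel averaging on random subspaces

Draw $2p+1$ pilot vectors. For $0\le\ell\le J$, let $U_\ell\subset\mathbb R^m$ be the span of the first $2^{\ell+1}+1$ of them. Let $T_\ell$ be the least-squares operator onto $U_\ell$ given by Lemma 3.1 for the counting measure on $[m]$. Put
$$T_{-1}=0,\qquad\Delta_\ell=T_\ell-T_{\ell-1}.$$
Computing $\Delta_\ell Y$ requires only $O(2^\ell)$ entries of $Y$.

We use the usual multilevel allocation [15], with estimated variances. Draw four further pilot vectors $h_1,\dots,h_4$ and set
$$\widehat s_\ell^{\,2}=\frac14\sum_{a=1}^4|\Delta_\ell h_a|^2,\qquad N_\ell=1+\bigg\lfloor\frac{np\,2^{-\ell/2}\,\widehat s_\ell}{\sum_{i=0}^J2^{i/2}\,\widehat s_i}\bigg\rfloor,$$
with $0/0=0$. For each $\ell$, average $\Delta_\ell Y$ over $N_\ell$ fresh seeds, and let $\widehat\theta_{\rm lead}$ be the sum of these averages. Since $\sum_\ell2^\ell N_\ell\le np+2p$, the construction uses $O(np)$ evaluations.

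**Lemma 4.1.** *Let $F=(I-T_J)B$. With expectations taken over all the randomness so far,*
$$\mathbb E|\widehat\theta_{\rm lead}-T_J\theta|^2\lesssim\frac{\mathcal N_n^2+p\,\tau_{p+1}}{np},\qquad\mathbb E|F_j|^2\lesssim\lambda_j,\qquad\mathbb E\|F\|_F^2\lesssim\tau_{p+1}.$$

The proof is given in Appendix A.1.

*Remark 4.2.* If the covariance is known, no pilot vectors are needed. One can take the $U_\ell$ to be leading eigenspaces of $BB^\top$, continue up to $\mathbb R^m$, and use the exact level variances. The same proof then gives a noise term $O((\mathcal N_n^2+n\tau_{n+1})/L)$ for all $L\gtrsim n$. This is our benchmark for a known covariance.

### 4.2. Seed screening

In this subsection we condition on the sample points, the weights and $T_J$. The remainder is
$$W=(I-T_J)Y=\theta_{\rm rem}+F\xi,\qquad\theta_{\rm rem}=(I-T_J)\theta.$$
Any $t$ entries of $W$ can be computed from $t+O(p)$ entries of $Y$. Let $M\ge3$ be an integer.

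> **Algorithm 4.1** (Seed screening).
>
> 1. Draw $4p$ pilot vectors and apply $I-T_J$ to them. Let $\widehat\sigma_k^2$ be the mean square of their $k$th entries, and put $\pi_k=\widehat\sigma_k^2/\sum_l\widehat\sigma_l^2$. If all $\widehat\sigma_k$ vanish, return one copy of $W$.
> 2. Draw $t=\lceil pM^2\log(m+1)\rceil$ indices $k_1,\dots,k_t$ independently from $\pi$. Define the sketch $Sw=(w_{k_s}/\sqrt{t\pi_{k_s}})_{s\in[t]}$.
> 3. Take $pM$ fresh seeds, with remainders $W_{a,i}$ for $a\in[p]$ and $i\in[M]$. Compute only the sketches $SW_{a,i}$ and their overall average $S\overline W$.
> 4. Find $(i_1,\dots,i_p)\in[M]^p$ minimizing $\big|\frac1p\sum_aSW_{a,i_a}-S\overline W\big|$.
> 5. Evaluate the selected seeds in full and return $\widehat\theta_{\rm rem}=\frac1p\sum_aW_{a,i_a}$.

This uses $O(np+p^2M^3\log n)$ evaluations. Step 2 is length-squared sampling [12] with estimated lengths. Selecting a subsample that reproduces the mean of a larger one is the principle of thinning [11]. The averages in step 4 form a sparse regression codebook, and such codebooks are known to be good codes for Gaussian sources [21].

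We need a nonasymptotic coding bound, in expectation, for arbitrary spectra. Let $\xi_{a,i}$ be independent standard Gaussian sequences, with group means $\bar\xi_a=\frac1M\sum_i\xi_{a,i}$. For $\mathbf i\in[M]^p$, define the standard Gaussian sequence
$$\zeta_{\mathbf i}=\frac1{\sqrt{p(1-1/M)}}\sum_{a\in[p]}(\xi_{a,i_a}-\bar\xi_a).\tag{4.1}$$

**Lemma 4.3.** *Let $r_j\ge0$ be finitely supported, with $\sum_jr_j\le\frac p{12}\log M$. For every fixed matrix $H$ with $\|H\|_F<\infty$,*
$$\mathbb E\min_{\mathbf i}|H\zeta_{\mathbf i}|^2\le\sum_je^{-2r_j}|H_j|^2+\sqrt3\,M^{-1/6}\|H\|_F^2.$$

The next lemma shows that a selection made on the sketch is also good on the unobserved entries.

**Lemma 4.4.** *For the same sequences $r$, Algorithm 4.1 satisfies*
$$\mathbb E|\widehat\theta_{\rm rem}-\theta_{\rm rem}|^2\lesssim\frac1p\Big(\sum_je^{-2r_j}|F_j|^2+M^{-1/6}\|F\|_F^2\Big).$$

The proofs are in Appendices A.2 and A.3. The sequence $r$ appears only in the analysis.

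## 5. The algorithm and its error bounds

### 5.1. Upper bound

Let $C_1\ge1$ be a sufficiently large absolute constant.

> **Algorithm 5.1** (Least squares with reusable seeds).
>
> **Input:** $\mu$, $V_n$, and a budget $L$ with $C_1n\le L\le n^2$.
>
> 1. Let $p$ be the largest power of two with $C_1np\le L$, and put $M=\lfloor(n/(p\log n))^{1/3}\rfloor$.
> 2. Draw sample points and weights for $V_n$ as in Section 3.
> 3. Compute $T_J$ and $\widehat\theta_{\rm lead}$ as in Section 4.1.
> 4. If $M\ge3$, compute $\widehat\theta_{\rm rem}$ by Algorithm 4.1. Otherwise, let $\widehat\theta_{\rm rem}$ be the average of $W$ over $p$ fresh seeds.
> 5. Return the fit (3.3) to $\widehat\theta=\widehat\theta_{\rm lead}+\widehat\theta_{\rm rem}$.

**Theorem 5.1.** *Algorithm 5.1 uses at most $L$ evaluations. For every field (1.1),*
$$\mathbb E\|\widehat f-f\|^2\lesssim\mathrm{OPT}+\frac{\mathcal N_n^2}L+\frac nL\min\Big\{\tau_{\lceil cL/n\rceil},\ D\Big(c\,\frac Ln\log_+\frac{n^2}{L\log n}\Big)\Big\}.$$

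The proof combines the lemmas of Section 4 and is given in Appendix B.1.

**Computational complexity.** Our cost measure is the number of evaluations, including all pilot runs. Step 4 of Algorithm 4.1 searches over $M^p$ tuples, and we do not claim that it can be implemented efficiently. Once the sample points are chosen, the other steps have polynomial cost. Replacing screening by plain averaging retains the bound with $\tau_{\lceil cL/n\rceil}$.

**Error bounds.** Since $\mathcal N_n^2\le n\tau_1$, the noise term is never more than a constant times $n\tau_1/L$. The improvement requires no smoothness of the realizations and no relation between $V_n$ and the eigenfunctions.

### 5.2. Lower bound

**Theorem 5.2.** *Let $\mu$ be atomless and $n\le L\le n^2$. For every $V_n$, every $\lambda$ and every $A\ge1$,*
$$\mathcal E_L\gtrsim\frac{\mathcal N_n^2}L+\frac nL\,D\Big(C\,\frac Ln\log n\Big).$$

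The proof is in Appendix B.2. It uses random eigenfunctions for which a location queried with $O(L/n)$ seeds retains a noise variance of order $D$, however those seeds were selected.

The bound in Theorem 5.1 is nondecreasing in each $\lambda_j$, so it holds uniformly on $\mathcal G(\lambda)$. Together, the two theorems give our main result.

**Corollary 5.3.** *Let $\mu$ be atomless, $A\ge C$ and $0<\delta<1$. If $\log n\le n^{\delta/2}$ and $C_1n\le L\le n^{2-\delta}$, then*
$$\frac{\mathcal N_n^2}L+\frac nL\,D\Big(C\,\frac Ln\log n\Big)\ \lesssim\ \mathcal E_L\ \lesssim\ \frac{\mathcal N_n^2}L+\frac nL\,D\Big(c\,\delta\,\frac Ln\log n\Big).$$

*Remark 5.4.* If each seed may be used only once and $\mu$ is atomless, the minimax noise term is at least $n\tau_1/L$. To see this, choose $\pm1$-valued functions $\psi_j$ that are orthonormal for the measure $\Phi_n\mu/n$, and put $\phi_j=\psi_j\sqrt{\Phi_n/n}$. Then $\sigma^2=\tau_1\Phi_n/n$. Give the coefficients of $f\in V_n$ the prior $N(0,\rho I)$. Each evaluation adds a matrix of trace at most $n/\tau_1$ to the posterior precision. The Bayes risk is therefore at least $n^2/(n/\rho+nL/\tau_1)$, and we let $\rho\to\infty$.

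## 6. Examples

In this section $\mu$ is atomless and $A\ge C$.

### 6.1. Algebraic decay

**Corollary 6.1.** *Let $\lambda_j=j^{-2\alpha}$ with $\alpha>1$. For all large $n$ and all $C_1n\le L\le n^2$, with constants depending only on $\alpha$,*
$$\mathcal E_L\asymp\frac1L+\Big(\frac nL\Big)^{2\alpha}\frac1{(\log n)^{2\alpha-1}}.$$

*Proof.* Taking $\eta=k^{-2\alpha}$ with $k\ge2$ in (2.1) gives $R\asymp k$ and $D\asymp k^{1-2\alpha}$. Thus $D(R)\asymp R^{1-2\alpha}$ for $R\ge1$. Also $\mathcal N_n\asymp1$.

The lower bound now follows from Theorem 5.2. For $L\le n^{2\alpha/(2\alpha-1)}$, the upper bound follows from Corollary 5.3. For larger $L$ we have $n\tau_{\lceil cL/n\rceil}\lesssim1$, and Theorem 5.1 applies. ∎

With a known covariance, the order $1/L$ is available as soon as $L\gtrsim n$, by Remark 4.2. With an unknown covariance, it is available exactly when $L\gtrsim n^{2\alpha/(2\alpha-1)}/\log n$.

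Suppose also that $\mathrm{OPT}\lesssim n^{-2s}$ along a sequence of spaces. Balancing the worst-case bound in Theorem 1.1 gives a squared error of order $L^{-2s/(2s+1)}$. Algorithm 5.1 with $n\asymp L^{1-1/(2\alpha)}$ gives $O(1/L)$ whenever $1/s+1/\alpha\le2$.

### 6.2. Finite rank

Let $\lambda_1=\dots=\lambda_k=1/k$ and let the other eigenvalues vanish, where $k\le n^{1-\delta}$. Then $\mathcal N_n^2=k$ and $D(R)=e^{-2R/k}$. In the range of Corollary 5.3,
$$\frac{k+n^{1-CL/(nk)}}L\ \lesssim\ \mathcal E_L\ \lesssim\ \frac{k+n^{1-c\delta L/(nk)}}L.$$

For $L\le nk/\log n$, reusing seeds gains at most a constant factor over $n/L$. Beyond this budget, the factor $n$ decays exponentially in $L$. The known-covariance order $k/L$ is reached only when $L$ is of order $nk$, with constants depending on $\delta$.

## 7. Conclusion

We determined the benefit of reusing seeds in least-squares approximation when the covariance is unknown. A budget that pays for $p$ complete realizations is worth about $p\log n$ nats of noise cancellation. What remains of the noise is described by the distortion-rate function, and it still incurs the factor $n/L$ of independent sampling.

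Three questions remain open. First, our bounds need not match when $L=n^{2-o(1)}$, where we expect $\log(n^2/L)$ to replace $\log n$. Second, the selection step is an exhaustive search, and the sequential encoders of [22] may lead to a polynomial-time substitute. Third, we have treated only Gaussian fields.

## Appendix A. Estimating the mean vector

We use the following standard facts about chi-squared variables:
$$\mathbb E[4/\chi_4^2]=2,\qquad\mathbb P(\chi_k^2\le\epsilon k)\le(e\epsilon)^{k/2}.\tag{A.1}$$

### A.1. Proof of Lemma 4.1

Let $U$ be spanned by $2k+1$ independent $N(0,BB^\top)$ vectors, and let $P_U$ be the orthogonal projection onto $U$. The Gaussian range-finder bound [14, proof of Theorem 10.5] states that, for fixed $B$,
$$\mathbb E\|(I-P_U)B\|_F^2\le2\min_{\operatorname{rank}B'\le k}\|B-B'\|_F^2.$$
The minimum is at most $\sum_{j>k}|B_j|^2$. Put $k_{-1}=0$ and $k_\ell=2^\ell$ for $\ell\ge0$. Applying (3.1) to each column and then using (3.2), we obtain
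$$\mathbb E\|(I-T_\ell)B\|_F^2\lesssim\tau_{k_\ell+1},\qquad-1\le\ell\le J.\tag{A.2}$$
The case $\ell=J$ is the third claim. The second follows from (3.1), (3.2) and $\operatorname{dist}(B_j,U_J)\le|B_j|$.

For the first claim, condition on the points, the weights and the $T_\ell$. Put $s_\ell=\|\Delta_\ell B\|_F$. If $s_\ell=0$, then level $\ell$ is estimated exactly and $\widehat s_\ell=0$. Otherwise, $\widehat s_\ell^{\,2}/s_\ell^2$ is a convex combination of variables distributed as $\chi_4^2/4$. Convexity of $y\mapsto1/y$ and (A.1) give
$$\mathbb E\,\widehat s_\ell^{\,2}=s_\ell^2,\qquad\mathbb E\,\widehat s_\ell^{\,-2}\le2s_\ell^{-2}.$$

Given the $N_\ell$, the level averages are independent and unbiased. By the Cauchy–Schwarz and Minkowski inequalities, the conditional mean squared error is therefore
$$\mathbb E\sum_\ell\frac{s_\ell^2}{N_\ell}\le\frac1{np}\,\mathbb E\Big[\Big(\sum_\ell2^{\ell/2}\widehat s_\ell\Big)\Big(\sum_{\ell:\,s_\ell>0}2^{\ell/2}\frac{s_\ell^2}{\widehat s_\ell}\Big)\Big]\le\frac{\sqrt2}{np}\Big(\sum_\ell2^{\ell/2}s_\ell\Big)^2.$$

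Now remove the conditioning. By (A.2), $\mathbb Es_\ell^2\lesssim\tau_{k_{\ell-1}+1}$. Let $a_i^2=\sum_{k_{i-1}<j\le k_i}\lambda_j$. Minkowski's inequality gives
$$\Big[\mathbb E\Big(\sum_\ell2^{\ell/2}s_\ell\Big)^2\Big]^{1/2}\lesssim\sum_{\ell=0}^J2^{\ell/2}\Big(\sum_{i=\ell}^Ja_i+\sqrt{\tau_{p+1}}\Big)\lesssim\sum_{i=0}^J2^{i/2}a_i+\sqrt{p\,\tau_{p+1}}.$$
We have $a_0=\sqrt{\lambda_1}$ and $2^{i/2}a_i\le2^i\sqrt{\lambda_{2^{i-1}}}$ for $i\ge1$. By Cauchy condensation, the last sum is $O(\mathcal N_p)$. Since $p\le n$, the claim follows. ∎

### A.2. Proof of Lemma 4.3

We weight the codewords by a likelihood ratio, as in soft covering [8]. Put $R=\sum_jr_j$, and let
$$q(\zeta)=\prod_j\exp\Big(r_j-\tfrac12(e^{2r_j}-1)\zeta_j^2\Big)$$
be the density of $\bigotimes_jN(0,e^{-2r_j})$ with respect to the standard Gaussian measure. Define
$$\bar q=M^{-p}\sum_{\mathbf i}q(\zeta_{\mathbf i}),\qquad X=\min_{\mathbf i}|H\zeta_{\mathbf i}|^2.$$
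Then $\mathbb E\bar q=1$. For a standard Gaussian sequence $\zeta$,
$$\mathbb E[X\bar q]\le\mathbb E\big[q(\zeta)|H\zeta|^2\big]=\sum_je^{-2r_j}|H_j|^2,\qquad\mathbb EX^2\le\mathbb E|H\zeta|^4\le3\|H\|_F^4.$$
Since $\mathbb EX=\mathbb E[X\bar q]+\mathbb E[X(1-\bar q)]$, it suffices by the Cauchy–Schwarz inequality to show that $\mathrm{Var}[\bar q]\le M^{-1/3}$.

Corresponding entries of $\zeta_{\mathbf i}$ and $\zeta_{\mathbf i'}$ have correlation
$$\rho=\frac1p\sum_{a\in[p]}\frac{\mathbf 1\{i_a=i'_a\}-1/M}{1-1/M}.$$
With $\kappa_j=1-e^{-2r_j}$, a two-dimensional Gaussian integral gives
$$\mathbb E[q(\zeta_{\mathbf i})q(\zeta_{\mathbf i'})]=\prod_j(1-\rho^2\kappa_j^2)^{-1/2}\le e^{R\rho^2}.$$
For the inequality, convexity gives $-\log(1-\rho^2\kappa_j^2)\le-\rho^2\log(1-\kappa_j^2)$, and $-\log(1-\kappa_j^2)\le2r_j$. Hence
$$\mathrm{Var}[\bar q]\le\mathbb Ee^{R\rho^2}-1,$$
where $\mathbf i$ and $\mathbf i'$ are now independent and uniform. Because of the centering in (4.1), $\mathbb E\rho=0$ and $\mathbb E\rho^2=1/(p(M-1))$.

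The Kearns–Saul inequality [17] states that a Bernoulli variable $b$ with mean $u<1/2$ satisfies
$$\mathbb Ee^{s(b-u)}\le\exp\frac{(1-2u)s^2}{4\log((1-u)/u)},\qquad s\in\mathbb R.$$
Taking $u=1/M$ and using $1-2u\le(1-u)^2$, we get
$$\mathbb Ee^{s\rho}\le\exp\frac{s^2}{4p\log(M-1)}.$$
Since $M\ge3$, we have $R\le\frac p{12}\log M\le\frac p4\log(M-1)$. Averaging over $s\sim N(0,6R)$ gives
$$\mathbb Ee^{3R\rho^2}\le\Big(1-\frac{3R}{p\log(M-1)}\Big)^{-1/2}\le2.$$

Finally, $e^y-1\le ye^y\le\sqrt y\,e^{3y/2}$ for $y\ge0$. The Cauchy–Schwarz inequality yields
$$\mathrm{Var}[\bar q]\le\big(2R\,\mathbb E\rho^2\big)^{1/2}\le\Big(\frac{\log M}{6(M-1)}\Big)^{1/2}\le M^{-1/3}.\qquad∎$$

### A.3. Proof of Lemma 4.4

We may assume $F\ne0$. Put
$$H=SF,\qquad Q=F^\top F-2H^\top H,\qquad D_r=\sum_je^{-2r_j}|F_j|^2.$$
Let $Q_+$ be the positive part of $Q$, and let $\gamma=\|Q_+\|_2$. The matrices $F^\top F$ and $H^\top H$ are supported on the row space of $F$, which has dimension at most $m$. All matrix exponentials below are taken on that space.

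*Step 1: the sketch.* We claim that
$$\mathbb E\gamma\lesssim\frac{\|F\|_F^2}{pM}.\tag{A.3}$$

Let $\varphi_k^\top$ be the $k$th row of $F$, so that $\widehat\sigma_k^2\sim|\varphi_k|^2\chi^2_{4p}/(4p)$. Zero rows can be ignored. Call $k$ *good* if $|\varphi_k|^2\le M\widehat\sigma_k^2$, and split
$$F^\top F=\sum_k\varphi_k\varphi_k^\top=\Gamma_{\rm good}+\Gamma_{\rm bad}$$
accordingly. By (A.1) and $M\ge3>e$,
$$\mathbb E\operatorname{tr}\Gamma_{\rm bad}\le(e/M)^{2p}\|F\|_F^2\lesssim\frac{\|F\|_F^2}{pM}.$$

Condition on $\widehat\sigma$. Define
$$X_s=\mathbf 1\{k_s\text{ is good}\}\,\frac{\varphi_{k_s}\varphi_{k_s}^\top}{t\pi_{k_s}},\qquad\beta=\frac Mt\sum_k\widehat\sigma_k^2.$$
The $X_s$ are independent, and
$$0\preceq X_s\preceq\beta I,\qquad\sum_s\mathbb EX_s=\Gamma_{\rm good},\qquad\sum_sX_s\preceq H^\top H.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\log\mathbb Ee^{-X_s/\beta}\preceq-\mathbb EX_s/(2\beta)$.

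For symmetric matrices, with $K$ fixed and $X$ random, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{K+X}\le\operatorname{tr}e^{K+\log\mathbb Ee^X}$ [20, Corollary 3.3]. Applying this to each $X_s$ in turn,
$$\mathbb E\operatorname{tr}\exp\Big(\frac1{2\beta}\Big(\Gamma_{\rm good}-2\sum_sX_s\Big)\Big)\le m.$$
By Jensen's inequality and $e^{\max(y,0)}\le1+e^y$, the norm of the positive part of $\Gamma_{\rm good}-2\sum_sX_s$ has conditional expectation at most $2\beta\log(m+1)$.

Now (A.3) follows from
$$Q\preceq\Gamma_{\rm bad}+\Gamma_{\rm good}-2\sum_sX_s,\qquad\mathbb E\beta=\frac Mt\|F\|_F^2,$$
and the choice of $t$.

*Step 2: a bound for all tuples.* Condition on $S$. For a standard Gaussian sequence $\zeta$ and $\gamma>0$,
$$\mathbb E\exp\frac{\zeta^\top Q_+\zeta}{4\gamma}=\det\Big(I-\frac{Q_+}{2\gamma}\Big)^{-1/2}\le\exp\frac{\operatorname{tr}Q_+}{2\gamma}.$$
Summing over the $M^p$ tuples and applying Jensen's inequality gives
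$$\mathbb E\max_{\mathbf i}\zeta_{\mathbf i}^\top Q_+\zeta_{\mathbf i}\le2\operatorname{tr}Q_++4\gamma\,p\log M.\tag{A.4}$$
This also holds when $\gamma=0$.

Each eigenvalue of $Q_+$ is at most $\gamma$. Since $Q\preceq F^\top F$, it is also at most the corresponding eigenvalue of $F^\top F$. Let $\mathcal I=\{j:r_j>1\}$, so that $|\mathcal I|\le p\log M$. By the Eckart–Young theorem, the eigenvalues of $F^\top F$ after the $|\mathcal I|$ largest sum to at most $\sum_{j\notin\mathcal I}|F_j|^2\le e^2D_r$. Thus
$$\operatorname{tr}Q_+\le\gamma\,p\log M+e^2D_r.\tag{A.5}$$

*Step 3: the selected tuple.* Write $W_{a,i}=\theta_{\rm rem}+F\xi_{a,i}$. For every tuple,
$$\frac1p\sum_aW_{a,i_a}-\overline W=\sqrt{\frac{1-1/M}p}\;F\zeta_{\mathbf i}.$$
The selected tuple $\mathbf i^*$ therefore minimizes $|H\zeta_{\mathbf i}|$, and
$$|F\zeta_{\mathbf i^*}|^2\le2\min_{\mathbf i}|H\zeta_{\mathbf i}|^2+\max_{\mathbf i}\zeta_{\mathbf i}^\top Q_+\zeta_{\mathbf i}.$$

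The sketch is independent of the candidates, and $\mathbb E|H_j|^2=|F_j|^2$. Lemma 4.3 and (A.3)–(A.5) give
$$\mathbb E|F\zeta_{\mathbf i^*}|^2\lesssim D_r+\Big(M^{-1/6}+\frac{\log M}M\Big)\|F\|_F^2.$$
The lemma follows because
$$\mathbb E|\widehat\theta_{\rm rem}-\theta_{\rm rem}|^2\le\frac2p\,\mathbb E|F\zeta_{\mathbf i^*}|^2+2\,\mathbb E|\overline W-\theta_{\rm rem}|^2$$
and $\mathbb E|\overline W-\theta_{\rm rem}|^2=\|F\|_F^2/(pM)$. ∎

## Appendix B. Error bounds

### B.1. Proof of Theorem 5.1

The choice of $M$ gives $p^2M^3\log n\le np$. The algorithm therefore uses $O(np)$ evaluations, which is at most $L$ if $C_1$ is large enough. Also $p\asymp L/n$ and $p\le L/n\le n$. By (3.4) and Lemma 4.1,
$$\mathbb E\|\widehat f-f\|^2\lesssim\mathrm{OPT}+\frac{\mathcal N_n^2}L+\frac{\tau_{p+1}}n+\mathbb E|\widehat\theta_{\rm rem}-\theta_{\rm rem}|^2.\tag{B.1}$$

The last two terms are $O(\tau_{p+1}/p)$. For plain averaging this follows from Lemma 4.1. For screening it follows from Lemmas 4.1 and 4.4 with $r=0$. This proves the bound with $\tau_{\lceil cL/n\rceil}$.

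For the other bound, put
$$\kappa=\log_+\frac{n^2}{L\log n},\qquad R=\frac{p\kappa}{72}.$$
Note that $e^\kappa\le(M+1)^3$. If $M<3$, then $\kappa\le\log27$, and (2.2) gives $\tau_{p+1}\lesssim D(R)$, as required.

If $M\ge3$, then $\kappa\le6\log M$, so $R\le\frac p{12}\log M$. Apply Lemma 4.4 with the minimizer $r$ in (1.3), and then Lemma 4.1. Since $p/n\le M^{-1/6}$, the last two terms of (B.1) are at most a constant times
$$\frac1p\big(D(R)+M^{-1/6}\tau_{p+1}\big).$$
By (2.2), $\tau_{p+1}\le e^{2R/p}D(R)\le M^{1/6}D(R)$, which completes the proof. ∎

### B.2. Proof of Theorem 5.2

Fix an algorithm, and let $\mathcal R$ be its supremum in (1.2). Relabelling the seeds in order of first use, we may assume that it uses only seeds $1,\dots,L$.

We use a standard fact about adaptive observations [19, Chapter 6]. Suppose that finitely many linear functionals of a Gaussian vector are observed, each chosen from the previous observations and independent randomness. Then the posterior is the Gaussian law that would result if the realized functionals had been fixed in advance. This follows by conditioning on one observation at a time.

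*Step 1: the first term.* Consider
$$g(x,Z)=\sum_{j\le n}\sqrt{\lambda_j}\,(a_j+\xi_j)\,v_j(x),$$
with prior $a\sim N(0,\rho I_n)$. These fields lie in $\mathcal G(\lambda)$ and have $\mathrm{OPT}=0$.

The evaluations on seed $i$ reveal an orthogonal projection $\Pi_i(a+\xi(Z_i))$, and $\sum_i\operatorname{rank}\Pi_i\le L$. The posterior precision of $a$ is $P=\rho^{-1}I+\sum_i\Pi_i$. The posterior risk is thus at least
$$\sum_{j\le n}\lambda_j(P^{-1})_{jj}\ge\sum_{j\le n}\frac{\lambda_j}{P_{jj}}\ge\frac{\mathcal N_n^2}{\operatorname{tr}P}\ge\frac{\mathcal N_n^2}{n/\rho+L}.$$
Letting $\rho\to\infty$ gives $\mathcal R\ge\mathcal N_n^2/L$.

*Step 2: reductions for the second term.* Put $R=C\frac Ln\log n$, with $C\ge2$ to be chosen, and write $D=D(R)$. It remains to prove $\mathcal R\gtrsim nD/L$.

Setting $\lambda_j=0$ for $j>N$ shrinks the class and lowers $D$ by at most $\tau_{N+1}$. Taking $N$ large, we may therefore assume that $\lambda$ is supported on $[N]$, at the loss of a factor $2$.

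If $D<\lambda_1/n$, Step 1 already gives the claim. We thus assume $D\ge\lambda_1/n$. Since $R\le Cn^2$, inequality (2.2) with $k=\lceil R\rceil$ gives
$$\tau_1\le\lceil R\rceil\lambda_1+e^2D\le3Cn^3D.\tag{B.2}$$

*Step 3: a few seeds cannot cancel the noise.* Let $z_i=(\sqrt{\lambda_j}\,\xi_j(Z_i))_{j\in[N]}$ and $q=\lfloor2L/n\rfloor$. We claim that, with probability at least $0.9$,
$$\Big|\sum_{i\le L}w_iz_i\Big|^2\ge\frac D8|w|^2\quad\text{for all }w\in\mathbb R^L\text{ with at most }q\text{ nonzero entries}.\tag{B.3}$$

For a fixed unit vector $w$, the sum has the law of $z_1$. Let $\eta$ be as in (2.1). For $y\ge0$,
$$\log(1+y)\ge\tfrac12\log_+y+\tfrac12\min(y,1).$$
Hence Markov's inequality, applied to $e^{-|z_1|^2/(2\eta)}$, gives
$$\mathbb P\big(|z_1|^2\le D/2\big)\le e^{D/(4\eta)}\prod_j(1+\lambda_j/\eta)^{-1/2}\le e^{-R/2}.$$

We pass to all sparse vectors by the usual net argument [2]. Put $h=\sqrt{D/(160L\tau_1)}$. For each support of size $q$, choose an $h$-net of its unit sphere with at most $(3/h)^q$ points. By (B.2) and $L\le n^2$, the total number of net points is at most
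$$(3L/h)^q\le\big(66\sqrt C\,n^{9/2}\big)^{2L/n}.$$
For a sufficiently large absolute constant $C$, this is at most $0.05\,e^{R/2}$. Thus, with probability at least $0.95$, every net point satisfies $|\sum_iw_iz_i|\ge\sqrt{D/2}$.

With probability at least $0.95$, we also have $\sum_{i\le L}|z_i|^2\le20L\tau_1$. On both events, every unit vector with at most $q$ nonzero entries satisfies
$$\Big|\sum_iw_iz_i\Big|\ge\sqrt{D/2}-h\sqrt{20L\tau_1}=\sqrt{D/8}.$$
This proves (B.3).

*Step 4: a prior on the fields.* Let $\nu=\Phi_n\mu/n$, an atomless probability measure. On $\{\Phi_n>0\}$, define the unit vectors
$$u(x)=(v_1(x),\dots,v_n(x))^\top/\sqrt{\Phi_n(x)}.$$
Fix $\epsilon>0$. Partition $\{\Phi_n>0\}$ into finitely many cells $\Omega_b$, and choose unit vectors $u_b$, such that
$$\nu(\Omega_b)\le1/N,\qquad|u(x)-u_b|\le\epsilon/\sqrt n\quad\text{for }x\in\Omega_b.$$
This is possible because the sphere is compact and $\nu$ is atomless.

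Draw $a\sim N(0,\frac DLI_n)$ and $G_b\sim N(0,I_N)$, all independently. Define
$$g(x,Z_i)=\sqrt{\Phi_n(x)}\,\Big(\langle u_b,a\rangle+\frac{\langle G_b,z_i\rangle}{20\sqrt n}\Big),\qquad x\in\Omega_b,$$
and $g=0$ where $\Phi_n=0$. For fixed $(a,G)$ this is a Gaussian field. Since $\int\Phi_n\,d\mu=n$, its mean satisfies
$$\Big\|f-\sum_ja_jv_j\Big\|\le\epsilon|a|.\tag{B.4}$$

The noise is $\Psi z_i$ for a linear map $\Psi:\mathbb R^N\to L^2_\mu$. Let $G$ be the matrix with rows $G_b^\top$, and let $K=\operatorname{diag}(\sqrt{\nu(\Omega_b)})$. Then $\|\Psi\|_2=\|KG\|_2/20$. The Chevet–Gordon bound [14, Proposition 10.1] gives
$$\mathbb E\|KG\|_2\le\|K\|_F+\sqrt N\,\|K\|_2\le2.$$
Therefore the event $\mathcal B=\{\|\Psi\|_2\le1\}$ has probability at least $0.9$. On $\mathcal B$, the $j$th eigenvalue of the covariance $\Psi\operatorname{diag}(\lambda)\Psi^*$ is at most $\lambda_j$, so $g\in\mathcal G(\lambda)$.

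*Step 5: the posterior.* Condition on values $z_1,\dots,z_L$ satisfying (B.3). We do not condition on $\mathcal B$. Every evaluation is then a linear functional of the Gaussian vector $(a,G)$.

Let $I_b$ be the set of seeds evaluated in cell $b$, so that $\sum_b|I_b|\le L$. Call the cell *heavy* if $|I_b|>q$. There are fewer than $n/2$ heavy cells. After the algorithm stops, reveal $\langle u_b,a\rangle$ for each of them. By the fact recalled above, we may compute the posterior as if the whole design had been fixed.

The data from the heavy cells now carry no further information about $a$. The data from any other visited cell are equivalent to $\langle u_b,a\rangle\mathbf 1$ plus Gaussian noise, independent across cells. By (B.3), the covariance of this noise satisfies
$$\frac1{400n}\big(\langle z_i,z_{i'}\rangle\big)_{i,i'\in I_b}\succeq\frac D{3200n}\,I.$$
Such a cell therefore adds a matrix of trace at most $3200\,n|I_b|/D$ to the posterior precision of $a$.

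Let $E$ be the orthogonal complement of the vectors $u_b$ of the heavy cells, so that $\dim E>n/2$. On $E$, the posterior precision is $\frac LDI$ plus a positive semidefinite matrix of trace at most $3200\,nL/D$. At most $n/4$ eigenvalues of that matrix exceed $12800L/D$. The posterior covariance thus has at least $n/4$ eigenvalues of size at least $D/(12801L)$.

Let $\widehat a_j=\langle\widehat f,v_j\rangle$. By Anderson's inequality, the Gaussian measure of a ball is largest when the ball is centered at the mean. Together with (A.1), this gives an absolute constant $c>0$ such that
$$|\widehat a-a|^2\ge c\,\frac{nD}L\tag{B.5}$$
with posterior probability at least $0.9$.

*Step 6: conclusion.* By Steps 3 and 5, (B.5) holds with probability at least $0.81$. It therefore holds together with $\mathcal B$ with probability at least $0.7$.

By (B.4), we have $\mathrm{OPT}\le\epsilon^2|a|^2$ and $|\widehat a-a|\le\|\widehat f-f\|+\epsilon|a|$. On $\mathcal B$ the definition of $\mathcal R$ applies, and $\mathcal R\ge0$ by Step 1. Hence
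$$0.7\,c\,\frac{nD}L\le\mathbb E\big[\mathbf 1_{\mathcal B}\,|\widehat a-a|^2\big]\le2\mathcal R+2(A+1)\,\epsilon^2\,\frac{nD}L.$$
Letting $\epsilon\to0$ gives $\mathcal R\gtrsim nD/L$. Together with Step 1, this proves the theorem. ∎
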